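# Sharp Side-Information Thresholds for First-Order Recovery in Unlabeled Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators for noisy unlabeled linear regression rely on prior knowledge of the permutation, typically that most rows are unmoved. We study how much knowledge is needed. The design is an $n\times p$ Gaussian matrix with $n^c\le p\le n^{1-c}$, the permutation is independent of the design and the noise, and the coefficient matrix is well conditioned with a fixed number $m$ of columns.

Suppose the number of unmoved rows is known and exceeds $\sqrt{c_mnp}$ by a constant factor, where $c_m=m^m/(m+1)^{m+1}$. We then recover the permutation exactly at $\mathsf{SNR}\gg n^{4/m}$, in polynomial time and with $O(\log n)$ matrix–vector products with the design. More generally, a calibrated matrix of small linkage probabilities suffices whenever its singular values satisfy one explicit inequality.

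This inequality is sharp for exchangeable linkage errors within blocks. When it fails strictly and the SNR is at most polynomial, $\Omega(p/\log n)$ products are necessary, whatever other computation is allowed. For $m=1$, the two basic thresholds are $\frac12\sqrt{np}$ unmoved rows and about $0.185\,p$ blocks.

## 1. Introduction

We observe a design $X\in\mathbb R^{n\times p}$ and responses

$$Y=\Pi^\natural XB^\natural+W\in\mathbb R^{n\times m},\tag{1}$$

and wish to find the permutation matrix $\Pi^\natural$ without knowing the coefficients $B^\natural$ or the noise $W$.

Statistically, no prior knowledge of $\Pi^\natural$ is needed. For $m=1$, Gaussian data and $p=o(n)$, maximum likelihood recovers any permutation at signal-to-noise ratio $n^{4+\epsilon}$ (Lufkin et al., 2024). That estimator is NP-hard to compute in the worst case (Pananjady et al., 2018), and there is low-degree evidence of average-case hardness (Li, 2025).

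Zhang and Li (2020) obtained a fast estimator from the identity $\mathbb EX^\top Y=kB^\natural$, where $k$ is the number of unmoved rows. Their main guarantee needs $k\ge 3n/4$ and a large stable rank. They showed numerically that the estimator fails for $m=1$, $p=2$, and asked for a modification covering more general settings. Their later analysis (Zhang and Li, 2023) improves the sample size but retains both kinds of restriction.

The unmoved rows in that identity are a form of side information. This paper determines the exact amount at which first-order methods begin to succeed.

### 1.1. Practical applications

In record linkage, a first pass over imperfect identifiers produces a matrix of linkage probabilities (Lahiri and Larsen, 2005). In header-free communication, a short header tells the receiver which group of sensors sent a reading. Both fit the following generative version of the exchangeable linkage error model of Chambers (2009).

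**The model $\mathsf{ELM}(G,\alpha)$.** The indices form $G$ known blocks of equal size. Each index is kept in place independently with probability $\alpha$. Within each block, the other indices are permuted uniformly at random.

### 1.2. Summary of contributions

Put $\mathsf{SNR}=\|B^\natural\|_F^2/(m\sigma^2)$. The following assumptions hold throughout.

**(S)** The entries of $X$ and $W$ are independent, with laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, and are independent of $(\Pi^\natural,B^\natural)$. The number $m$ is fixed, $B^\natural$ has rank $m$ and bounded condition number, and $n^c\le p\le n^{1-c}$ for a constant $c>0$.

For a linkage matrix $P$, let $\mu_\ell=\lim p^{-1}\operatorname{tr}(P^\top P)^\ell$. Our results concern the inequality

$$\varphi(q):=\sum_{\ell\ge1}\frac{\mu_\ell\,q^{\ell-1}}{(1-q^\ell)^{m+1}}\;>\;\frac q{1-q}\qquad\text{for all }q\in[0,1).\tag{2}$$

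First, we give a polynomial-time estimator that recovers $\Pi^\natural$ under (2), provided $P$ is calibrated and has small entries, and $\mathsf{SNR}\gg n^{4/m}$ (Theorem 2). The known number of unmoved rows may be of order $\sqrt{np}=o(n)$, and the case $m=1$ is included.

Second, we prove that (2) is sharp in $\mathsf{ELM}(G,\alpha)$. Across its boundary, the number of products with $X$ or $X^\top$ needed for recovery jumps from $O(\log n)$ to $\Omega(p/\log n)$, for any sufficiently large polynomial SNR (Theorem 3). This lower bound uses no conjecture. It does not cover all polynomial-time algorithms, since $p$ products reveal $X$.

### 1.3. Notations

Rows of $X,Y$ are written as column vectors $x_j,y_i$. We let $\Pi^\natural_{i,\pi(i)}=1$ and index the noise so that $y_i=\tilde y_{\pi(i)}$, where $\tilde y_j=B^{\natural\top}x_j+w_j$. The projections onto a subspace $\mathcal V$ and its complement are $\mathcal P_{\mathcal V}$ and $\mathcal P^\perp_{\mathcal V}$.

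For $a\in\mathbb N^m$, $h_a$ is the orthonormal Hermite polynomial of degree $|a|=\sum_ka_k$. We set $h_a(u;q)=\mathbb Eh_a(u+\sqrt{1-q}\,g)$ for $g\sim\mathcal N(0,I_m)$. These functions act on matrices row by row.

### 1.4. Outline

Section 2 describes the estimator. Section 3 treats $m=1$, and Section 4 states the general results. All proofs are in the appendices.

## 2. Estimator Description

The side information is a doubly stochastic matrix $P$ and a set $\mathcal E$ of candidate pairs containing every $(i,\pi(i))$. One may always take $\mathcal E=[n]^2$. Write $R=P^\top P$ and $\kappa=\operatorname{tr}R$. We use a *diffuseness* condition and *calibration* conditions, for some constant $c>0$:

$$\max_{ij}P_{ij}\le n^{-c}\sqrt{\kappa/p},\tag{D}$$

$$\big|\langle PR^\ell,\Pi^\natural\rangle-\operatorname{tr}R^{\ell+1}\big|\le n^{-c}\kappa.\tag{C$_\ell$}$$

If $\Pi^\natural$ is random with mean $P$, the difference in (C$_\ell$) has mean zero. In that case $\kappa$ is the expected number of agreements between two independent draws of $\Pi^\natural$.

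---

**Algorithm 1.** The parameters are a switch $\vartheta\in\{0,1\}$, constants $\delta,\varepsilon_0\in(0,1)$, $d\ge2$ and $T$, and a fraction $f\le1-\delta$.

**Preparation.** Rescale $Y$ by a power of two so that $\|Y\|_F/\sqrt{nm}\in[1,2)$. Let $L=\lceil3\log_2n\rceil$. Independently assign each row of $X$ to at most one of the folds $J_0,\dots,J_{L+1}$. The probabilities are $f$ for $J_0$, $f_t=\delta(2^{-t/2}/9+1/(3L))$ for $1\le t\le L$, and $\delta/3$ for $J_{L+1}$.

**Phase I (message passing).** Form $X_0$ by replacing the rows of $X$ outside $J_0$ with fresh Gaussian rows. Put $P_0=fP$, $R_0=f^2R$, $\widehat\Sigma=Y^\top Y/n$ and $\widehat Y=Y\widehat\Sigma^{-1/2}$. Define

$$\varphi_0(q)=\frac1p\sum_{j=1}^d\binom{m+j-1}{m}q^{j-1}\operatorname{tr}\big[R_0(I-\vartheta q^jR_0)^{-1}\big].$$

Start from $q_0=\gamma_0=0$, $B_0=0$, $U_0=0$. For $t=1,\dots,T$, write $q=q_{t-1}$ and do the following.

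1. Set $\gamma_t=\varphi_0(q)$ and $q_t=\gamma_t/(1+\gamma_t)$.
2. For $1\le|a|\le d$, compute $r_a=(I-\vartheta q^{|a|}R_0)^{-1}\big[P_0^\top h_a(\widehat Y)-\vartheta R_0h_a(U_{t-1};q)\big]$.
3. Set $H_t=\sum_a\operatorname{diag}(r_a)\nabla h_a(U_{t-1};q)\in\mathbb R^{n\times m}$.
4. Set $F_t=\mathcal P^\perp_{\mathcal V_{t-1}}X_0^\top H_t$ and $V_t=F_t(F_t^\top F_t)^{-1/2}$, where $\mathcal V_{t-1}$ is the column span of $V_1,\dots,V_{t-1}$.
5. Set $B_t=B_{t-1}+\sqrt{q_t-q}\,V_t$ and $U_t=X_0B_t-(1-q_t)H_t$.

**Phase II (refinement).** Let $b_0=B_T\widehat\Sigma^{1/2}$, $\psi(v)=ve^{-\|v\|^2/2}$, $\varepsilon_*=|\mathcal E|^{-1/m}$ and $\varepsilon_t=\max(2^{-t}\varepsilon_0,\varepsilon_*)$. For $t=1,\dots,L$, set

$$b_t=b_{t-1}+\frac{\varepsilon_t}{f_t\kappa}\sum_{j\in J_t}\sum_{i=1}^n\Big(P_{ij}-\frac1n\Big)\,x_j\,\psi\Big(\frac{y_i-b_{t-1}^\top x_j}{\varepsilon_t}\Big)^{\!\top}.$$

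**Phase III (matching).** Pair each $j\in J_{L+1}$ with the candidate response nearest to $b_L^\top x_j$. Compute the least squares fit $\widehat B$ on these pairs to accuracy $n^{-4}$. Output the matching $\widehat\Pi$ that pairs every $j\in[n]$ with the candidate response nearest to $\widehat B^\top x_j$.

---

We say that Algorithm 1 **succeeds** if, for every $\beta>0$, its parameters can be chosen so that $\limsup\mathbb P(\widehat\Pi\ne\Pi^\natural)\le\beta$. The noise level is not an input.

### 2.1. Computational aspects

A *first-order algorithm* knows $Y$ and the side information, and accesses $X$ only through adaptively chosen products $Xv$ and $X^\top a$. Its other computation is unrestricted. The one-step estimator of Zhang and Li (2020) uses $2m$ products. Alternating minimization and EM with iterative linear solvers also belong to this class.

Algorithm 1 uses $O(\log n)$ products when its well-conditioned least squares problem is solved by gradient descent. Given the singular values of $P$, it takes $O(n^2\log n)$ arithmetic operations, because $O(\log n)$ Neumann terms apply each inverse to any inverse-polynomial accuracy.

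We call a law of $\Pi^\natural$ **first-order hard** if the following holds for every constant $C$. Let $B^\natural$ be an independent uniform matrix with orthonormal columns, and let $\mathsf{SNR}\le n^C$. Then there is $c'>0$ such that, for large $n$, every first-order algorithm with at most $c'p/\log n$ products finds $\Pi^\natural$ with probability at most $e^{-c'p}$.

### 2.2. Statistical limits

Our SNR requirement is $\mathsf{SNR}/|\mathcal E|^{2/m}\to\infty$. In the exchangeable model it is necessary even when $B^\natural$ is known (Proposition 4).

*Table 1. Guarantees in terms of the number $k$ of unmoved rows. Logarithmic factors are omitted in the first two rows.*

| | Responses | Unmoved rows | Samples | SNR | Polynomial time |
|---|---|---|---|---|---|
| Zhang and Li (2020) | large $m$ | $k\ge3n/4$ | $n\gtrsim p^4$ | $n^{O(1/m)}$ | yes |
| Zhang and Li (2023) | $m\ge m_0(\epsilon)$ | $k\gtrsim n$ | $n\gtrsim p^{1+\epsilon}$ | $n^{O(1/m)}$ | yes |
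| Lufkin et al. (2024) | $m=1$ | any | $n\gg p$ | $n^{4+\epsilon}$ | no |
| This paper | any fixed $m$ | known $k\ge(1+\epsilon)\sqrt{c_mnp}$ | as in (S) | $\gg n^{4/m}$ | yes |

### 2.3. Insights in designing the estimator

The first iterate is proportional to $X_0^\top P^\top\widehat Y$, a weighted form of the Zhang–Li statistic. It uses only the linear correlation of linked pairs. Once a fit of quality $q$ is available, Hermite features of every degree become informative. The total signal $\varphi(q)$ therefore grows with $q$, and (2) says that the iteration never stalls. The term containing $R_0$ subtracts what the current fit already explains.

Phase I is a form of approximate message passing (Donoho et al., 2009), and we analyze it by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Polynomial message passing for a weak planted signal was used by Deshpande and Montanari (2015). Here the permutation makes the observed pairs dependent and $n/p$ diverges, so we prove the state evolution directly.

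## 3. Single Observation Model ($m=1$)

### 3.1. A warm-up example

Suppose $k=\sqrt{\lambda np}$ rows are unmoved. With $f=1$ and $d=\infty$, the recursion of Phase I becomes

$$q_{t+1}=\frac{\lambda}{\lambda+(1-q_t)^2},$$

where $q_t$ is the squared correlation with $B^\natural$. The one-step statistic reaches only $q_1=\lambda/(1+\lambda)$. A fixed point below one solves $q(1-q)=\lambda$, so it exists exactly when $\lambda\le1/4$.

### 3.2. Two explicit thresholds

**Theorem 1.** *Assume (S) and $m=1$.*

*(a) If $\Pi^\natural$ has a known number $k$ of fixed points, $\liminf k/\sqrt{np}>1/2$ and $\mathsf{SNR}/n^4\to\infty$, then Algorithm 1 succeeds. If $\alpha n/\sqrt{np}$ converges to a limit below $1/2$, then $\mathsf{ELM}(1,\alpha)$ is first-order hard.*

*(b) Let $G/p\to g<\infty$ and*

$$g_*=\sup_{0<q<1}\frac{q^2}{(1-q)\sum_{\ell\ge1}q^\ell(1-q^\ell)^{-2}}\approx0.185.$$

*If $g>g_*$ and $\mathsf{SNR}\cdot G^2/n^4\to\infty$, then Algorithm 1 succeeds for every $\Pi^\natural$ that preserves $G$ known blocks of equal size. If $g<g_*$, then $\mathsf{ELM}(G,0)$ is first-order hard.*

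Part (b) does not depend on the block size. Block sums supply only $G$ linear equations, yet fewer than $p/5$ blocks suffice for exact recovery.

### 3.3. Prior research

Slawski and Ben-David (2019) treat a small fraction of mismatches as outliers. Lahiri and Larsen (2005) regress $Y$ on $PX$, which requires $\operatorname{rank}P\ge p$. Chen et al. (2026) prove general learning bounds from candidate graphs, with an effective sample size equal to $G$ for blocks. They do not recover the matching.

For regression with oblivious contamination and inlier fraction $\alpha$, known efficient methods use order $p/\alpha^2$ samples, the analogue of $k\asymp\sqrt{np}$. Diakonikolas et al. (2025) give evidence that the quadratic dependence on $1/\alpha$ is necessary there.

Without side information, Gong et al. (2026) use Hermite statistics for efficient detection and estimation when $p=o(\log n/\log\log n)$. Niu et al. (2026) treat Procrustes matching, where $m=p$.

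## 4. Multiple Observations Model

Recall that $c_m=\max_{q\in[0,1]}q(1-q)^m=m^m/(m+1)^{m+1}$.

**Theorem 2.** *Assume (S), (D) and $\mathsf{SNR}/|\mathcal E|^{2/m}\to\infty$. Algorithm 1 succeeds in either of the following cases.*

*(a) Condition (C$_0$) holds and $\liminf\kappa/p>c_m$. Here we take $\vartheta=0$.*

*(b) Condition (C$_\ell$) holds for all $\ell\ge0$, the limits $\mu_\ell$ exist and are finite, and (2) holds. Here we take $\vartheta=1$.*

Part (a) assumes nothing about $\Pi^\natural$ beyond its inner product with $P$. In particular, it covers every permutation with a known number $k\ge(1+\epsilon)\sqrt{c_mnp}$ of fixed points (Appendix D).

### 4.1. Tightness of the bound

Consider $\mathsf{ELM}(G,\alpha)$ with

$$G/p\to g\in[0,\infty),\qquad n\alpha^2/p\to\lambda\in[0,\infty).\tag{3}$$

The matrix $P=\mathbb E\Pi^\natural$ satisfies (D), and it satisfies all (C$_\ell$) with probability tending to one. Its moments are $\mu_1=\lambda+g$ and $\mu_\ell=g$ for $\ell\ge2$. We may take $|\mathcal E|=n^2/G$.

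**Theorem 3.** *Assume (S) and (3), and suppose $\varphi(\bar q)<\bar q/(1-\bar q)$ for some $\bar q\in(0,1)$. Then $\mathsf{ELM}(G,\alpha)$ is first-order hard. In the same setting and with the same number of products, the probability of outputting a unit vector $v$ with $\|B^{\natural\top}v\|^2\ge\bar q$ is at most $e^{-c'p}$.*

**Proposition 4.** *Assume (S) and (3). If $\mathsf{SNR}=O((n^2/G)^{2/m})$, then every estimator has error probability bounded away from zero, even if it knows $B^\natural$.*

Thus both requirements of Theorem 2 are tight in this model, and the constant $c_m$ in part (a) cannot be lowered for such first-order algorithms.

To prove Theorem 3, we show that until the overlap reaches $\bar q$, all answers can be simulated from one noisy copy of $XB^\natural$ and a few scalars. A likelihood computation then shows that this information cannot carry the overlap up to $\bar q$. The closest earlier results are by Celentano et al. (2020), who show that message passing is optimal among first-order methods with boundedly many iterations, and by Simchowitz et al. (2018), who prove matrix–vector lower bounds for PCA.

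### 4.2. Benefits from multiple observations

Zhang and Li (2020) showed that additional responses reduce the required SNR. They also reduce the required side information. Since $c_m\sim1/(em)$, the critical number of unmoved rows is close to $\sqrt{np/(em)}$ for large fixed $m$.

## 5. Conclusion

One spectral inequality guarantees efficient exact recovery from diffuse, calibrated side information. For exchangeable linkage errors, it is the exact threshold for first-order methods. We have not treated growing $m$, non-Gaussian designs, unknown calibration, or equality at the threshold. Converses for general linkage matrices and for all polynomial-time algorithms remain open.

## A. Notations and Useful Facts

We drop the superscript $\natural$. We write $x\approx y$ if $\|x-y\|=O_{\mathbb P}(n^{-c'})$ for some $c'>0$. The notation $\widetilde O(\cdot)$ means $O_{\mathbb P}(\cdot)$ up to a power of $\log n$.

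For a standard Brownian motion $(u_q)$ in $\mathbb R^m$,

$$\mathbb E\,h_a(u_q;q)h_b(u_{q'};q')=\mathbf 1_{a=b}\,(q\wedge q')^{|a|},\qquad\partial_kh_a(u;q)=\sqrt{a_k}\,h_{a-\mathbf e_k}(u;q).\tag{4}$$

We also use

$$\sum_{|a|=j}a_k=\binom{m+j-1}m,\qquad\sum_{j\ge1}\binom{m+j-1}mx^{j-1}=(1-x)^{-m-1}.\tag{5}$$

*Gaussian conditioning* is the following standard fact. Suppose a standard Gaussian matrix has been multiplied by adaptively chosen vectors, spanning $\mathcal A$ on the left and $\mathcal V$ on the right. Given the answers, its restriction to $\mathcal A^\perp\times\mathcal V^\perp$ is standard Gaussian.

## B. Proof of Theorem 2

Condition on $\Pi$ and $B$. With probability tending to one, the rescaling factor takes one of two deterministic values. By a union bound, we may therefore assume that the singular values of $B$ are bounded above and below. Then $\sigma=o(\varepsilon_*)$ and $\varepsilon_*^m\le1/n$. Write $B=O\Lambda$, where $O^\top O=I_m$ and $\Lambda=(B^\top B)^{1/2}$.

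### B.1. Concentration of linkage sums

Let $\omega_1,\dots,\omega_{2n}$ be independent standard Gaussian vectors of fixed dimension. We consider polynomials $\phi$ of bounded degree whose coefficients are $O_{\mathbb P}(1)$ and may depend on the data. The expectation $\mathbb E_\omega$ is over a fresh Gaussian argument, with the coefficients frozen.

Call $x\in\mathbb R^{2n}$ a *version* of $\phi$ if $\|x\|_\infty=\widetilde O(1)$ and $p^{-1/2}\|x-(\phi(\omega_j))_j\|_2\approx0$. An entrywise polynomial of versions is a version of the corresponding polynomial.

**Lemma 1.** *Let $M,M'$ be deterministic nonnegative matrices with row and column sums $O(1)$, entries $O(n^{-c})$, and trace and squared Frobenius norm $O(p)$. Let $x,x',x''$ be versions of $\phi,\phi',\phi''$, where $\mathbb E_\omega\phi=\mathbb E_\omega\phi'=0$. Then*

$$\frac{\langle x',Mx\rangle}p\approx\frac{\operatorname{tr}M}p\,\mathbb E_\omega[\phi\phi'],\qquad\frac1p\sum_jx''_j(Mx)_j(M'x')_j\approx\frac{\langle M,M'\rangle}p\,\mathbb E_\omega[\phi'']\,\mathbb E_\omega[\phi\phi'].$$

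**Proof.** First let the vectors equal the polynomial evaluations. By expanding in the Hermite basis, we may assume deterministic coefficients. The first sum has the stated mean, and its variance is $O(\|M\|_F^2)=O(p)$. The squared norms of $Mx$, $M'x'$ and $M^\top x'$ also have means $O(p)$.

For the second sum, we may delete the diagonals, since $\sum_jM_{jj}^2=O(pn^{-c})$. The stated mean is then exact. Its squared gradient with respect to all the $\omega_j$ is at most

$$C\max_j(1+\|\omega_j\|)^C\,\big(\|Mx\|^2+\|M'x'\|^2\big),$$

by the bounds on row and column sums. Splitting on the event $\max_j\|\omega_j\|\le\log n$ bounds its expectation by $p(\log n)^{O(1)}$. The Gaussian Poincaré inequality gives the same bound for the variance. This suffices because $p\ge n^c$.

Finally, replacing one vector by a version changes either sum by at most $\widetilde O(\sqrt p)$ times the Euclidean norm of the change, by Cauchy–Schwarz. ∎

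### B.2. Analysis of Phase I

**Lemma 2.** *Suppose $f^2\kappa\asymp p$, and that (D) and (C$_0$) hold. If $\vartheta=1$, suppose all (C$_\ell$) hold. For fixed $d\ge2$ and $T$, we have $B_T^\top B_T=q_TI$ and $O^\top B_T\approx q_TI$.*

**Proof.** The first identity holds by construction. Both $\varphi_0$ and $\varphi_0'$ are bounded below, and $\varphi_0$ is bounded on compact subsets of $[0,1)$. Hence the gaps $\gamma_t-\gamma_{t-1}$ are bounded below, and $(\gamma_{s\wedge t})_{1\le s,t\le T}$ has a bounded inverse.

**Step I: a Gaussian surrogate.** Let $\mathcal A_t$ be the column span of $H_1,\dots,H_t$, so that $X_0^\top\mathcal A_t\subset\mathcal V_t$. Let $\mathcal Q_t=\mathcal V_t+\operatorname{span}O$, and let $\widetilde V_t$ be an orthonormal basis of $\mathcal Q_t\cap\mathcal Q_{t-1}^\perp$.

Reveal the folds, $XO$, $X_0O$ and $W$ first, and then follow the algorithm. Gaussian conditioning gives

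$$\mathcal P^\perp_{\mathcal A_t}X_0\widetilde V_t=\mathcal P^\perp_{\mathcal A_t}G_t,$$

where $G_t$ is a standard Gaussian matrix independent of the past. Define a linear map $\widetilde X$ on $\mathcal Q_T$ by $\widetilde XO=X_0O$ and $\widetilde X\widetilde V_t=G_t$. Then

$$X_0-\widetilde X\text{ maps }\mathcal Q_t\text{ into }\mathcal A_t,\text{ with operator norm }O_{\mathbb P}(\sqrt p).\tag{6}$$

Indeed, $\mathcal P_{\mathcal A_t}G_t=O_{\mathbb P}(1)$ and $\mathcal P_{\mathcal A_{t-1}}X_0\widetilde V_t=0$. The remaining part of $\mathcal P_{\mathcal A_t}X_0\widetilde V_t$ is bounded by the norm of a fresh Gaussian matrix of size at most $m\times p$.

For $j\le n$, let $\omega_j$ collect row $j$ of $X_0O,G_1,\dots,G_T$, together with $w_j/\sigma$ if $j\in J_0$. For $j\notin J_0$, put $O^\top x_j$ and $w_j/\sigma$ in the corresponding coordinates of $\omega_{n+j}$. Fill all other coordinates with independent Gaussians. Given the folds, these $2n$ vectors are independent and standard.

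The responses select among these vectors through an $n\times2n$ zero-one matrix $\Pi'$. It satisfies $\Pi'\Pi'^\top=I$, and its left half is $\Pi D_0$, where $D_0=\operatorname{diag}(\mathbf 1_{J_0})$. We pad other matrices with zeros as needed.

Let $O_t=\mathcal P_{\mathcal V_t}^\perp O$. The rows of $\widehat Y$, $\widetilde XO$, $\widetilde XB_t$ and $\widetilde XO_t$ are linear functions $\hat y$, $z$, $u_t$ and $\zeta_t$ of the relevant $\omega_j$. Under $\mathbb E_\omega$ they have the following properties:

- $u_t$ has covariance exactly $q_tI$, and $\zeta_t$ is exactly independent of $u_1,\dots,u_t$.
- $\hat y$ has covariance $I+O_{\mathbb P}(n^{-1/2})$, and its coefficients are $\approx$ those of $z$.

Consequently, for $a\ne0$, $h_a(\widehat Y)$ equals $\Pi'$ times a version of the centered polynomial $h_a(\hat y)-\mathbb E_\omega h_a(\hat y)$.

For a power series $F$ with nonnegative coefficients of bounded sum (constant if $\vartheta=0$), calibration gives

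$$p^{-1}\operatorname{tr}[F(R_0)P_0^\top\Pi D_0]\approx p^{-1}\operatorname{tr}[F(R_0)R_0].\tag{7}$$

To see this, take the mean over $J_0$ and apply (C$_\ell$). The trace is a sum of independent nonnegative terms of size $O(n^{-c})$ with total mean $O(p)$, so it concentrates. By (D) and (7), the matrices used below satisfy the hypotheses of Lemma 1 with probability tending to one.

We prove by induction that $H_t$ has entries $\widetilde O(1)$ and norm $O_{\mathbb P}(\sqrt p)$, and that

$$O^\top V_t\approx\sqrt{q_t-q_{t-1}}\,I,\qquad U_t=\widetilde XB_t+\sum_{s\le t}H_sC_{s,t}\quad\text{with }C_{s,t}\approx0.\tag{8}$$

**Step II: two Gram identities.** Assume the claims up to time $t-1$. For $s<t$, the columns of $U_s$ are then versions of the coordinates of $u_s$. Thus $H_t$ has entries $\widetilde O(1)$. The covariance of $(u_1,\dots,u_{t-1},\hat y)$ is $\approx$ that of Brownian motion at times $q_1,\dots,q_{t-1},1$. We claim that

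$$p^{-1}H_s^\top H_{s'}\approx\gamma_sI,\qquad p^{-1}H_s^\top\widetilde XO_{t-1}\approx(1-q_{t-1})\gamma_sI\qquad(s\le s'\le t).\tag{9}$$

Put $q=q_{s-1}$ and $q'=q_{s'-1}$. Expand $H_s^\top H_{s'}$ and apply the second part of Lemma 1. By (4), only equal multi-indices $a$ contribute. Write $j=|a|$, $E=(I-\vartheta q^jR_0)^{-1}$ and $E'=(I-\vartheta q'^jR_0)^{-1}$.

In entry $(k,l)$, the two gradients contribute $\mathbf 1_{k=l}a_kq^{j-1}$. By (7), the four products of terms from the two vectors $r_a$ contribute

$$\operatorname{tr}\big[EE'(R_0-\vartheta q'^jR_0^2-\vartheta q^jR_0^2+\vartheta q^jR_0^2)\big]=\operatorname{tr}[ER_0].$$

Summing with (5) gives $p\varphi_0(q)I=p\gamma_sI$.

For the second identity, apply the first part of Lemma 1 to the centered polynomial $\partial_kh_a(u_{s-1};q)\,\zeta_{t-1,l}$. It is orthogonal to $h_a(u_{s-1};q)$. By Gaussian integration by parts and (4), its inner product with $h_a(\hat y)$ is $\approx(1-q_{t-1})\mathbf 1_{k=l}a_kq^{j-1}$. By (7), the accompanying trace is again $\operatorname{tr}[ER_0]$ up to a negligible error. This proves (9).

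**Step III: the new direction.** Now put $q=q_{t-1}$, $\eta=\gamma_t-\gamma_{t-1}$ and $H'=\mathcal P^\perp_{\mathcal A_{t-1}}H_t$. By (9), the regression of $H_t$ on the earlier $H_s$ has coefficient $\approx I$ on $H_{t-1}$ and $\approx0$ on the others. With (6), this gives

$$p^{-1}H'^\top H'\approx\eta I,\qquad p^{-1}H'^\top X_0O_{t-1}=p^{-1}H'^\top\widetilde XO_{t-1}\approx(1-q)\eta I.$$

We have $F_t=\mathcal P^\perp_{\mathcal V_{t-1}}X_0^\top H'$ and $O_{t-1}^\top O_{t-1}\approx(1-q)I$. The part of $F_t$ in $\mathcal Q_{t-1}^\perp$ consists of $p-O(1)$ fresh Gaussian rows with covariance $H'^\top H'$. Therefore

$$p^{-1}O^\top F_t\approx(1-q)\eta I,\qquad p^{-2}F_t^\top F_t\approx\big((1-q)\eta^2+\eta\big)I.$$

Since $q_t-q=(1-q)^2\eta/(1+(1-q)\eta)$, the first part of (8) follows. The argument of Step II now also gives the second identity in (9) with $(O_t,q_t)$ in place of $(O_{t-1},q_{t-1})$.

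**Step IV: the memory term.** We have $(X_0-\widetilde X)O=0$ and $\mathcal P_{\mathcal A_t}X_0O_t=0$. By (6),

$$(X_0-\widetilde X)B_t=\mathcal P_{\mathcal A_t}\widetilde XO_t+(X_0-\widetilde X)(B_t-\mathcal P_{\mathcal V_t}O).$$

By (9), the first term is $(1-q_t)H_t$ plus a combination of the $H_s$ with coefficients $\approx0$. The second term is also such a combination, by (6), (9) and $B_t\approx\mathcal P_{\mathcal V_t}O$. This completes the induction. Summing the first part of (8) proves the lemma. ∎

### B.3. Analysis of Phase II

Let $\Delta_t=B-b_t$.

**Lemma 3.** *Suppose $\kappa\gtrsim p$, and that (D) and (C$_0$) hold. There are constants $K,C$, independent of $\delta$ and $\varepsilon_0$, and random variables $N_t\ge0$ such that, for large $n$,*

$$\|\Delta_{t-1}\|_F\le\frac{\varepsilon_t}K\ \Longrightarrow\ \|\Delta_t\|_F\le\frac14\|\Delta_{t-1}\|_F+\varepsilon_tN_t,\qquad\mathbb EN_t^2\le\frac{C(\varepsilon_t^m+n^{-c})}{f_t}.$$

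**Proof.** Abbreviate $b=b_{t-1}$, $\Delta=\Delta_{t-1}$ and $\varepsilon=\varepsilon_t$. Let $d_j=\mathbf 1_{j\in J_t}$ and $M=\Pi^\top(P-\mathbf 1\mathbf 1^\top/n)$. The matrix $M$ has zero row and column sums, and

$$\|M\|_F^2\le\kappa,\qquad\operatorname{tr}M=(1+o(1))\kappa,\qquad\sum_jM_{jj}^2\le C\kappa\max_{ij}P_{ij}\le Cn^{-c}\kappa^2/p.$$

Extend $O$ to an orthonormal $p\times2m$ matrix $Q$ whose span contains the columns of $b$. The estimate $b$ depends on the rows in $J_t$ only through $O^\top x_j$. Put $\xi_j=Q^\top x_j$ for $j\in J_t$. For the other $j$, complete $O^\top x_j$ to $\xi_j$ with fresh Gaussians. Then the pairs $(\xi_j,w_j)$ are i.i.d. Gaussian and independent of the folds.

The sum in the update is $\sum_jd_jx_js_j(\theta)^\top$, evaluated at $\theta=Q^\top\Delta/\varepsilon$, where

$$s_j(\theta)=\sum_iM_{ij}k_{ij}(\theta),\qquad k_{ij}(\theta)=\psi\big((\tilde y_i-B^\top x_j)/\varepsilon+\theta^\top\xi_j\big).$$

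First fix $\theta$ in the unit ball. The vector $\tilde y_i$ has bounded density. So for $i\ne j$, the first two absolute moments of $k_{ij}$, given $(\xi_j,w_j)$, are $O(\varepsilon^m)$. The zero column sums then give

$$\mathbb E\sum_jd_j\|s_j\|^2\le Cf_t\Big(\varepsilon^m\kappa+\sum_jM_{jj}^2\Big)=:Cv.\tag{10}$$

We also claim that

$$\mathbb E\Big\|\sum_jd_j\xi_js_j^\top-f_t\operatorname{tr}M\cdot\mathbb E[\xi_1k_{11}^\top]\Big\|_F^2\le C\big(v+f_t^2\kappa^2\varepsilon^{2m}\big).\tag{11}$$

The diagonal terms have the subtracted mean, and variance $O(f_t\sum_jM_{jj}^2)$. For $i\ne j$, take the Hoeffding decomposition of $\xi_jk_{ij}^\top$. Its constant is $O(\varepsilon^m)$, and its other parts have second moment $O(\varepsilon^m)$. The constant has total coefficient $-\sum_jd_jM_{jj}$. The parts depending only on $j$ and only on $i$ have coefficients

$$-d_jM_{jj}\qquad\text{and}\qquad\sum_jM_{ij}(d_j-f_t)-d_iM_{ii}.$$

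The degenerate part has coefficients $d_jM_{ij}$. Each of these last three families has expected sum of squares $O(f_t\kappa)$, which proves (11).

A derivative in $\theta$ replaces $\psi$ by another rapidly decaying function and adds a polynomial factor in $\xi_j$. Hence (10) and (11) hold for all derivatives of fixed order. Apply the Sobolev inequality for Hilbert-valued functions on the unit ball of $\mathbb R^{2m^2}$. It yields both bounds with $\sup_\theta$ inside the expectation, so they apply to the data-dependent $\theta$.

The part of the update sum orthogonal to $Q$ is conditionally Gaussian, with second moment at most $p\sum_jd_j\|s_j\|^2$. Finally, integration by parts gives

$$\varepsilon Q\,\mathbb E[\xi_1k_{11}^\top]=\Delta\,\mathbb E\nabla\psi(w_1/\varepsilon+\theta^\top\xi_1)=\Delta\big(I+O(K^{-2})+o(1)\big),$$

with $\theta$ frozen. Choose $K$ large. After division by $f_t\kappa$, the remaining errors have second moment at most $C(pv/(f_t\kappa)^2+\varepsilon^{2m})$, which is the stated bound. ∎

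### B.4. Completion of the proof

**Step I: choice of parameters.** In case (a), pick $\lambda'\in(c_m,\liminf\kappa/p)$ and set $f^2\kappa=\lambda'p$. Then $f\le1-\delta$ for some $\delta>0$. By (5), the limit of $\varphi_0$ as $d\to\infty$ is $\lambda'(1-q)^{-m-1}$, which exceeds $q/(1-q)$.

In case (b), take $f=1-\delta$. As $n$ and then $d$ tend to infinity, $\varphi_0$ converges locally uniformly to the series in (2) with $\mu_\ell$ replaced by $f^{2\ell}\mu_\ell$. For small $\delta$ this series still satisfies (2). Near $q=1$ its first term suffices, since $\mu_1=\varphi(0)>0$. Elsewhere we use compactness.

Next choose $\varepsilon_0$. Markov's inequality in Lemma 3 gives

$$\sum_{t\le L}\mathbb P\big(N_t>1/(4K)\big)\le CK^2\varepsilon_0/\delta+o(1),$$

which we make smaller than $\beta/2$.

Finally, fix $q^\sharp<1$. For large $d$ and $n$, $\varphi_0(q)-q/(1-q)$ is bounded below by a positive constant on $[0,q^\sharp]$. Thus $\gamma_t$ increases by at least this constant until $q_t>q^\sharp$, and a fixed $T$ suffices. By Lemma 2, $\|B_T-O\|_F^2\approx m(1-q_T)$. For $q^\sharp$ close to one, we obtain $\|\Delta_0\|_F\le\varepsilon_1/K$ with probability tending to one.

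**Step II: contraction.** If all $N_t\le1/(4K)$, induction gives $\|\Delta_{t-1}\|_F\le\varepsilon_t/K$ for every $t$. For $t>2\log_2n$ we have $\varepsilon_t=\varepsilon_*$, and with probability tending to one all the corresponding $N_t$ are at most $n^{-c/3}$. Hence $\|\Delta_L\|_F\le3n^{-c/3}\varepsilon_*$.

**Step III: matching.** Let $\tau=n^{-c/4}\varepsilon_*$. The probability that some false candidate $\tilde y_i$ for some $x_j$ satisfies $\|\tilde y_i-B^\top x_j\|\le\|w_j\|+2\tau$ is at most

$$C|\mathcal E|\,\mathbb E(\|w_1\|+2\tau)^m=o(1).$$

Outside this event, any prediction within $\tau$ of $B^\top x_j$ matches row $j$ correctly.

The error $\Delta_L$ depends on the rows in $J_{L+1}$ only through $O^\top x_j$. So $\|\Delta_L^\top x_j\|\le C\sqrt{\log n}\,\|\Delta_L\|_F\le\tau$ on that fold, with high probability, and the fold is matched correctly.

The least squares error on these true pairs is Gaussian given $X$. Its prediction error is $O_{\mathbb P}(\sigma\sqrt{p\log n/n})=o_{\mathbb P}(\tau)$, uniformly over all $n$ rows. The numerical error $n^{-4}$ is also negligible. Thus $\widehat\Pi=\Pi$. ∎

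## C. Proof of Theorem 3

We say that an event holds *overwhelmingly* if its complement has probability at most $e^{-c''p}$ for some $c''>0$.

### C.1. The likelihood of a linked sample

For $\mathbf q\in(0,1)^m$, write $\mathbf q^a=\prod_kq_k^{a_k}$, and define

$$\Xi(\mathbf q)=\prod_k(1-q_k)^{-1}-1,\qquad\Psi(\mathbf q)=-\sum_{a\ne0}\log(1-\mathbf q^a),\qquad\Phi=\lambda\Xi+g\Psi.$$

By (5), $\partial_1\Phi(q,\dots,q)=\varphi(q)$.

**Lemma 4.** *Let $(\tilde y_j,u_j)$ be i.i.d. jointly Gaussian pairs of standard vectors in $\mathbb R^m$. Suppose their cross-covariance is diagonal and nonnegative, with squared entries tending to $\mathbf q$. Set $y_i=\tilde y_{\pi(i)}$, where $\pi\sim\mathsf{ELM}(G,\alpha)$ satisfies (3). Let $\mathcal L$ be the density of the law $\mathbb P$ of $(y,u)$ relative to the law $\mathbb Q$ under which $y$ and $u$ are independent. For each $\epsilon>0$, overwhelmingly under $\mathbb P$,*

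$$|\log\mathcal L-p\,\Phi(\mathbf q)/2|\le\epsilon p.$$

**Proof.** We suppress the convergent dependence of $\mathbf q$ on $n$. The density ratio of one pair is the Mehler kernel $\mathcal K(y,u)=\sum_a\mathbf q^{a/2}h_a(y)h_a(u)$. Under $\mathbb Q$ it has variance $\Xi$ and a bounded moment of some order above two. Write $\mathcal K_i=\mathcal K(y_i,u_i)$.

**Step I: one uniformly shuffled set.** This step follows the approach of Bai and Hsing (2005) and Jiao et al. (2025). For a set $I$ of size $r$, let $\mathcal D_I$ be the average of $\prod_{i\in I}\mathcal K(y_i,u_{\tau(i)})$ over permutations $\tau$ of $I$. Let $\mathcal T_I$ collect the sums $r^{-1/2}\sum_Ih_a(y_i)$ and $r^{-1/2}\sum_Ih_a(u_i)$ for $a\ne0$.

As $r\to\infty$, these sums converge to independent Gaussians $\mathcal T$ under $\mathbb Q$. Under the linked law, they converge to independent Gaussian pairs with correlations $\mathbf q^{a/2}$. The density ratio $\mathcal D$ of the two limits satisfies $\mathbb E\mathcal D^2=e^\Psi$ and $\mathbb E\mathcal D\log\mathcal D=\Psi/2$.

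Expanding in symmetrized Hermite products shows that $\mathbb E_{\mathbb Q}\mathcal D_I^2$ is the sum of $\prod\mathbf q^a$ over multisets of $r$ multi-indices. This is at most $e^\Psi$. For every bounded continuous $F$ of finitely many coordinates, expanding the square therefore gives

$$\limsup\mathbb E_{\mathbb Q}(\mathcal D_I-F(\mathcal T_I))^2\le\mathbb E(\mathcal D-F(\mathcal T))^2.$$

It follows that $(\mathcal D_I,\mathcal T_I)$ converges in law to $(\mathcal D,\mathcal T)$, with $\mathcal D_I^2$ uniformly integrable.

Truncate the series for $\log\mathcal D$ to finitely many $a$, and then clip it. This gives a bounded continuous $F$ with

$$\mathbb Ee^F\le1+\epsilon,\qquad\mathbb E\mathcal D^2e^{-F}\le1+\epsilon,\qquad|\mathbb E\mathcal DF-\Psi/2|\le\epsilon.$$

**Step II: factorization.** For a block $I$, let $S\subset I$ be its random kept set, and put $\mathcal K_S=\prod_{i\in S}\mathcal K_i$. The block likelihood is $\mathcal L_I=\mathbb E_S[\mathcal K_S\mathcal D_{I\setminus S}]$. Compare it with

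$$\mathcal M_I=e^{F(\mathcal T_I)}\mathbb E_S\mathcal K_S=e^{F(\mathcal T_I)}\prod_{i\in I}(1-\alpha+\alpha\mathcal K_i).$$

Cauchy–Schwarz in $S$ gives the first of the two relations

$$\mathbb E_{\mathbb P}\frac{\mathcal L_I}{\mathcal M_I}\le\mathbb E_S\mathbb E_{\mathbb Q}\big[\mathcal K_S\mathcal D_{I\setminus S}^2e^{-F(\mathcal T_I)}\big],\qquad\mathbb E_{\mathbb P}\frac{\mathcal M_I}{\mathcal L_I}=\mathbb E_S\mathbb E_{\mathbb Q}\big[\mathcal K_Se^{F(\mathcal T_I)}\big].$$

Tilting by $\mathcal K_S$ preserves both marginal samples, as well as the joint law outside $S$. Also $|I|\to\infty$ and $|S|/|I|\to0$ in probability, so $\mathcal T_I-\mathcal T_{I\setminus S}\to0$ coordinatewise. By Step I, both expressions are eventually at most $1+2\epsilon$.

The blocks are independent. By Markov's inequality, overwhelmingly,

$$\log\mathcal L=\sum_IF(\mathcal T_I)+\sum_i\log(1-\alpha+\alpha\mathcal K_i)+O(\epsilon p).$$

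By Hoeffding's inequality, the first sum is overwhelmingly $gp\Psi/2+O(\epsilon p)$.

**Step III: the second sum.** For fixed $|s|\le1$, Taylor expansion gives

$$\mathbb E_{\mathbb Q}(1-\alpha+\alpha\mathcal K)^s=1+\tfrac12s(s-1)\alpha^2\Xi+o(\alpha^2),$$

$$\mathbb E_{\mathbb Q}\,\mathcal K(1-\alpha+\alpha\mathcal K)^s=1+s\alpha\Xi+o(\alpha).$$

The number $k$ of fixed points is a $\mathrm{Bin}(n,\alpha)$ variable plus the fixed points of $G$ uniform permutations. For $s\ge0$, each of the latter counts has moment generating function at most $\exp(e^s-1)$. Thus $\alpha k=\lambda p+O(\epsilon p)$ overwhelmingly.

Condition on $\pi$. The pairs at fixed points are independent with law $\mathcal K\,d\mathbb Q$. As in Pananjady et al. (2018), split the other indices into three classes, none of which contains both $i$ and $\pi(i)$. Within each class, the pairs are independent with law $\mathbb Q$.

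Apply Chernoff's bound with small $|s|$ to these four groups. Overwhelmingly, the second sum equals

$$\alpha k\,\Xi-\tfrac12(n-k)\alpha^2\Xi+O(\epsilon p)=\tfrac12\lambda p\,\Xi+O(\epsilon p).$$

Rescaling $\epsilon$ finishes the proof. ∎

### C.2. Simulating a first-order algorithm

An algorithm can add noise to $Y$, so we may assume $\sigma=n^{-C}$ with $C>0$. Fix its random seed, and put $Z=XB$ and $\bar\gamma=\bar q/(1-\bar q)$.

**Step I: normal form.** Maintain subspaces $\mathcal V\subset\mathbb R^p$ and $\mathcal A\subset\mathbb R^n$ such that $X$ is known on $\mathcal V$ and $X^\top\mathcal A\subset\mathcal V$. There are two kinds of steps:

- A *right step* chooses a unit vector $v\perp\mathcal V$.
- A *left step* chooses a unit vector $a\perp\mathcal A$, learns $\mathcal P^\perp_{\mathcal V}X^\top a=\rho v$ with $\rho>0$ and $\|v\|=1$, and adds $a$ to $\mathcal A$.

Both then reveal $Xv$ and add $v$ to $\mathcal V$. Each product can be answered with one step. We also query the output vector, and now write $T=O(c'p/\log n)$ for the total number of steps.

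Let $D=B^\top\mathcal P^\perp_{\mathcal V}B$ and $\Gamma=D^{-1}-I$. The claim about unit vectors follows if $\Gamma_T\prec\bar\gamma I$ overwhelmingly.

**Step II: the law of one step.** Condition on $\Pi,Z,Y$, the transcript and $\mathcal P_{\mathcal V}B$. The law of $(X\mathcal P^\perp_{\mathcal V},\mathcal P^\perp_{\mathcal V}B)$ is invariant under rotations of $\mathcal V^\perp$. This is true initially, and it persists because a step reveals only $v$ and invariant quantities.

Hence $O=\mathcal P^\perp_{\mathcal V}BD^{-1/2}$ is a uniform frame in $\mathcal V^\perp$. In a left step, $v$ is uniform and independent of $(\rho,B^\top v,Xv)$. Put $Z_\perp=Z-X\mathcal P_{\mathcal V}B$. Given $O$ as well, Gaussian conditioning yields

$$X\mathcal P_{\mathcal V}^\perp=Z_\perp D^{-1/2}O^\top+\mathcal P^\perp_{\mathcal A}G'(\mathcal P^\perp_{\mathcal V}-OO^\top)$$

for a standard Gaussian matrix $G'$.

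In either kind of step, it follows that $O^\top v=\xi/\sqrt{\|\xi\|^2+\chi^2}$, where $\chi^2$ is a fresh chi-square variable with $p-\dim\mathcal V-m$ degrees of freedom. In a right step, $\xi\sim\mathcal N(0,I_m)$ is fresh. In a left step, $\xi=D^{-1/2}Z_\perp^\top a$ and $\rho^2=\|\xi\|^2+\chi^2$.

Set $e=D^{-1/2}\xi/\chi$ and $s=(1+e^\top De)^{-1/2}$. With primes denoting updated values,

$$B^\top v=sDe,\qquad\Gamma'=\Gamma+ee^\top,\qquad\mathcal P^\perp_{\mathcal A'}Xv=s\,\mathcal P^\perp_{\mathcal A'}(Z_\perp e+\mathsf g),\tag{12}$$

where $\mathsf g\sim\mathcal N(0,I_n)$ is fresh. The remaining part of $Xv$ is $\rho a$ in a left step and zero in a right step.

We have $D'=D-s^2Dee^\top D$ and $e^\top D'=s^2e^\top D$. Also $Z'_\perp=\mathcal P^\perp_{\mathcal A'}(Z_\perp-Xv\,v^\top B)$. Substituting (12) and using induction gives

$$Z_\perp D^{-1}=\mathcal P^\perp_{\mathcal A}\Theta_t,\qquad\Theta_t=Z-\sum_{r\le t}\mathsf g_re_r^\top.$$

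In particular, a left step has $e_t=\Theta_{t-1}^\top a_t/\chi_t$.

Let $o_t=Ze_t+\mathsf g_t$ and $S_t=\sum_{r\le t}o_re_r^\top$, so that $\Theta_t=Z(I+\Gamma_t)-S_t$. These formulas generate the transcript and all the $e_t$, with the correct joint law, from three sources:

- $Y$ and private randomness;
- the noisy observations $o_t$;
- the exact measurements $\zeta_t=Z^\top a_t\in\mathbb R^m$ at left steps.

**Step III: one noisy copy suffices.** Stop at the first $t_*$ with $\Gamma_{t_*}\not\prec\bar\gamma I$, or at $t_*=T$ if there is none. We stop after generating $e_{t_*}$ and before generating $o_{t_*}$.

Let $\bar S=\bar\gamma Z+\sqrt{\bar\gamma}\,\bar G$, with $\bar G$ independent and standard Gaussian. For $t<t_*$, put $\Sigma_t=\bar\gamma I-\Gamma_{t-1}$ and generate

$$o_t=(\bar S-S_{t-1})\Sigma_t^{-1}e_t+\sqrt{1-e_t^\top\Sigma_t^{-1}e_t}\;\tilde{\mathsf g}_t,$$

where $\tilde{\mathsf g}_t$ is private Gaussian noise.

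To check the law, suppose that $N_{t-1}=\bar S-S_{t-1}-Z\Sigma_t$ has independent $\mathcal N(0,\Sigma_t)$ rows, given $\Pi,Z,Y$ and the history. This holds at $t=1$. Then $\mathsf g_t=o_t-Ze_t$ is standard Gaussian. Moreover $N_t=N_{t-1}-\mathsf g_te_t^\top$ is independent of $\mathsf g_t$, with row covariance $\Sigma_t-e_te_t^\top$. This continues the induction.

Thus the final subspace $\mathcal A$ is a function of $Y$, $\bar S$, private randomness and the $\zeta_t$. Define

$$\bar\Theta=(1+\bar\gamma)Z-\bar S=\Theta_t-N_t.$$

### C.3. Bounding the left steps

**Lemma 5.** *For each $\epsilon>0$, if $c'$ is small enough, then overwhelmingly $\|\mathcal P_{\mathcal A}\bar\Theta\|_{\mathrm{op}}^2\le(\varphi(\bar q)+\epsilon)p$.*

**Proof.** By a finite net and rotation invariance in $\mathbb R^m$, it suffices to treat the first column $\bar\theta$ of $\bar\Theta$. Its entries are i.i.d. $\mathcal N(0,1+\bar\gamma)$ and independent of $\bar S$. For small $\eta>0$, define

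$$\nu=\sqrt\eta\,\bar\theta+\sqrt{1-\eta(1+\bar\gamma)}\;\mathsf g^*,$$

with fresh standard Gaussian $\mathsf g^*$. Then $\nu$ is standard and independent of $\bar S$. Adding $\nu$ to $\bar S$ raises the squared correlation with the first column of $Z$ from $\bar q$ to $\bar q+\eta$.

**Step I: no exact measurements.** Suppose first that $\mathcal A$ depends only on $Y$, $\bar S$ and private randomness. Compare the true law with the law under which $\nu$ is independent of $(Y,\bar S)$.

By sufficiency, the density ratio is the quotient of two likelihoods from Lemma 4, at $(\bar q+\eta,\bar q,\dots,\bar q)$ and at $(\bar q,\dots,\bar q)$. For small $\eta$, its logarithm is overwhelmingly at most $\eta p(\varphi(\bar q)+\epsilon)/2$.

Under the comparison law, $\|\mathcal P_{\mathcal A}\nu\|^2$ is chi-square with at most $T=o(p)$ degrees of freedom. It exceeds $xp$ with probability at most $e^{-xp/2+o(p)}$. A change of measure gives

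$$\mathbb P\big(\|\mathcal P_{\mathcal A}\nu\|^2>\eta p(\varphi(\bar q)+2\epsilon)\big)\le e^{-c_1p},\tag{13}$$

where $c_1>0$ does not depend on the rule for choosing $\mathcal A$.

**Step II: exact measurements.** Pad the run so that it makes $T$ exact measurements along orthonormal vectors. Condition on $\Pi,Y,\bar S,\nu$ and the private randomness. The rows of $Z$ are then independent Gaussians with a common covariance $\succeq\sigma^2I/C_1$. Since the adaptive vectors $a_t$ are orthonormal, $\zeta=(\zeta_t)$ has conditional density at most $(C_1/\sigma)^{mT}$.

Overwhelmingly, $\zeta\in[-n,n]^{mT}$. For each fixed value of $\zeta$, the simulator defines a subspace to which (13) applies. Integrating over the box bounds the probability of the event in (13), for the actual subspace and on that box, by

$$(2C_1n/\sigma)^{mT}e^{-c_1p}\le e^{-c_1p/2},$$

provided $c'$ is small.

Finally, $\mathsf g^*$ is independent of $\mathcal A$, so overwhelmingly $\|\mathcal P_{\mathcal A}\mathsf g^*\|^2\le\epsilon^2\eta p$. The lemma follows from $\sqrt\eta\,\|\mathcal P_{\mathcal A}\bar\theta\|\le\|\mathcal P_{\mathcal A}\nu\|+\|\mathcal P_{\mathcal A}\mathsf g^*\|$ after rescaling $\epsilon$. ∎

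### C.4. Completion of the proof

Let $\mathcal J$ be the $T\times m$ matrix whose row $t$ is $a_t^\top N_{t-1}$ at a left step $t\le t_*$, and zero otherwise. Set $a_t=0$ at right steps. For fixed unit vectors $x$ and $w$,

$$x^\top\mathcal Jw=\sum_{r<t_*}(e_r^\top w)\Big\langle\sum_{t\le r}x_ta_t,\ \mathsf g_r\Big\rangle+\Big\langle\sum_{t\le t_*}x_ta_t,\ N_{t_*-1}w\Big\rangle.$$

The increments are conditionally centered Gaussian, with total conditional variance at most $\bar\gamma$. Nets of total size $e^{O(T)}$ therefore give $\|\mathcal J\|_{\mathrm{op}}^2\le\epsilon p$ overwhelmingly.

Overwhelmingly, we also have $\chi_t^2\ge(1-\epsilon)p$ for all $t$, and $\sum\|\xi_t\|^2\le\epsilon p$ over the right steps. Before stopping, $D^{-1}\preceq(1+\bar\gamma)I$. Since $\Gamma_{t_*}=\sum_{t\le t_*}e_te_t^\top$, Lemma 5 gives

$$\|\Gamma_{t_*}\|_{\mathrm{op}}\le\frac{\big(\sqrt{\varphi(\bar q)+\epsilon}+\sqrt\epsilon\big)^2+(1+\bar\gamma)\epsilon}{1-\epsilon}<\bar\gamma$$

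for small $\epsilon$. So the barrier is overwhelmingly never reached. This proves the claim about unit vectors.

If an algorithm finds $\Pi$, one more product gives $X^\top\Pi^\top Y_{:,1}/n$. As $p=o(n)$ and $\sigma\to0$, this vector is overwhelmingly within any fixed distance of $B_{:,1}$. Its normalization has squared overlap above $\bar q$. Hence exact recovery also has probability at most $e^{-c'p}$, after decreasing $c'$. ∎

## D. Remaining Proofs

**Unmoved rows.** For a permutation with $k$ fixed points, take $\alpha=(k-1)/(n-1)$ and $P=\alpha I+(1-\alpha)\mathbf 1\mathbf 1^\top/n$. Then

$$\langle P,\Pi\rangle=\kappa=1+\frac{(k-1)^2}{n-1},\qquad\max_{ij}P_{ij}=\frac kn.$$

If $k\gtrsim\sqrt{np}$, then $\kappa\sim k^2/n$. Conditions (D) and (C$_0$) hold after decreasing $c$, so Theorem 2(a) applies when $\liminf k^2/(np)>c_m$.

**The exchangeable model.** Here $P=\alpha I+(1-\alpha)\bar J$, where $\bar J$ averages within blocks. Under (3), its entries are $O(\sqrt{p/n})$, which gives (D). (If $\kappa=o(p)$, use $\kappa\ge\max(G,n\alpha^2)$.) For a block-preserving $\Pi$ with $k$ fixed points,

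$$\operatorname{tr}R^\ell=G+(n-G)\alpha^{2\ell},\qquad\langle PR^\ell,\Pi\rangle-\operatorname{tr}R^{\ell+1}=\alpha^{2\ell+1}\big(k-\alpha n-(1-\alpha)G\big).$$

Since $k-\alpha n=O_{\mathbb P}(\sqrt{\alpha n}+G)$, all (C$_\ell$) hold with probability tending to one. They hold exactly when $\alpha=0$.

**Proof of Theorem 1.** For $m=1$ and $g=0$, condition (2) reads $\lambda>\max_qq(1-q)=1/4$. For $\lambda=0$, it reads $g>g_*$. Below either value, the reverse inequality holds strictly at some $\bar q$. Apply Theorems 2 and 3 with the matrices above. ∎

**Proof of Proposition 4.** We use the close-pair argument familiar from geometric matching (Kunisky and Niles-Weed, 2022). Reveal $B$ and the kept set, and normalize $\|B\|_F^2=m$. Reducing the noise can only help, so assume $\sigma^mn^2/G\asymp1$.

Count the pairs $j\ne j'$ of indices that share a block, are not kept, and satisfy

$$\max\big(\|B^\top(x_j-x_{j'})\|,\ \|w_j\|,\ \|w_{j'}\|\big)\le\sigma.$$

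This count has mean $\Theta(1)$. Its second moment is $O(1)$, because distinct overlapping pairs contribute $O(n(n/G)^2\sigma^{2m})=o(1)$. Such a pair therefore exists with probability bounded below.

Swapping its responses preserves the prior and multiplies the likelihood by at least $e^{-4}$. Thus the expected posterior mass of the true permutation is bounded away from one. That expectation equals the expected sum of squared posterior masses. By Jensen's inequality, its square root bounds the success probability of every estimator. ∎
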